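# On the Limits of Learning from Positive Examples: Four Universal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that sees only members of a concept must cover the concept and avoid everything else, and its data can expose only failures of the first kind. Since Natarajan [Nat87, STOC], it has been known that distribution-free guarantees are rarely possible in this model. We ask which learning curves are possible when the constants may depend on the distribution, as in the framework of Bousquet, Hanneke, Moran, van Handel, and Yehudayoff [BHM+21, STOC].

We show that there are exactly four regimes: exponential, linear, *nearly linear*, and arbitrarily slow. In the third, every rate $\omega(1/n)$ is achievable but $1/n$ is not. This cannot happen when both labels are observed. All four regimes occur among classes of VC dimension one.

We also determine the regime of every class, under a standard measurability assumption. The criterion is an adversarial task that we call *selection in the limit*. On countable domains, it reduces to the absence of two explicit kinds of infinite trees.

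## 1 Introduction

Learning from positive examples is one of the oldest problems in learning theory. Gold [Gol67] introduced it as a model of language acquisition, and Valiant [Val84] and Natarajan [Nat87] gave it a statistical form. It arises whenever data record what is valid and say nothing about what is not.

In the statistical model, there is a class $\mathcal H$ of concepts and an unknown distribution $D$ over labeled points. The learner receives $n$ draws from $D$ *conditioned on a positive label*. It is tested on all of $D$, so it pays for false positives under a distribution that it never observes.

The worst-case theory is well understood. If the output need not belong to $\mathcal H$, PAC learning is possible exactly when the intersections of concepts form a class of finite VC dimension [Nat87, Shv90, Kiv95]. This excludes halfplanes, and even the complements of singletons in $\mathbb N$.

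These lower bounds choose a new distribution for each sample size. They therefore do not describe the *learning curve*, that is, the decay of the error for one fixed distribution. When both labels are observed, optimal learning curves are exponential, linear, or arbitrarily slow [BHM+21]. We know of no corresponding answer for positive examples, even on countable domains.

> *Which learning curves are possible from positive examples alone, and which property of the class determines its curve?*

### 1.1 Informal Results

**Setup and Definitions.** A class is learnable at rate $R$ if one learner has expected error at most $C\cdot R(cn)$ for every realizable distribution, where $C$ and $c$ may depend on the distribution.

A *selector of order $w$* is given $w+1$ points, exactly one of them negative, and must point to a positive one. A class *admits selection in the limit* if an algorithm reading any enumeration of positive examples eventually outputs only selectors that never fail on lists whose positive points belong to that enumeration.

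**Main Results.**

**Informal Theorem 1** (see Theorem 3.1). *Every non-trivial class has exponential, linear, nearly linear, or arbitrarily slow rates. Some rate is achievable if and only if the class admits selection in the limit. The rate $1/n$ is achievable if and only if the orders can be kept bounded along each enumeration.*

For instance, any learner with rate $1/\log\log n$ can be converted into one with rate $(\log\log n)/n$.

**Informal Theorem 2** (see Theorem 3.2). *On a countable domain, some rate is achievable if and only if the class has no infinite star tree. The rate $1/n$ is achievable if and only if it has no infinite priority tree.*

The two PAC counterexamples above turn out to differ. Complements of singletons in $\mathbb N$ are learnable at rate $1/n$, while halfplanes are not learnable at any rate.

### 1.2 Technical Overview

**A Natural Strategy.** With both labels, one plays an online game on the data until the learner's strategy stops making mistakes [BHM+21]. Here that game cannot be played, because false positives are never revealed. One could instead avoid all false positives by intersecting the consistent concepts. For complements of singletons, however, this only memorizes the sample, which gives no rate.

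**Our Approach.**

*A. Rates $\implies$ Selection.* A Baire category argument gives a neighborhood of distributions on which the learner's guarantee is uniform. Inside it, the learner yields a selector. The neighborhood is described by finitely many positive examples and rational numbers, so the candidates can be listed without seeing a negative example.

*B. Bounded Orders.* Merging all candidates makes the order grow. To keep it bounded, we let candidates claim points as possibly negative, in order of priority. Each claim must refine the previous one, and long chains of claims are impossible. For a fixed target, only finitely many chains can take precedence over a correct claim.

*C. Selection $\implies$ Rates.* A correct selector of order $w$ gives a classifier with no false positives that misses mass at most $w/n$. A vote over batches makes this reliable.

### 1.3 Takeaways, Discussion, and Open Problems

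False positives do not determine the optimal rate. Whenever a rate exists, our learners have false-positive mass zero except with probability $e^{-\Omega(\sqrt n)}$. Our results are information-theoretic, and the description by trees does not extend to uncountable domains (Remark 3.4).

**Open Question 1.** Is there an explicit obstruction to selection in the limit on uncountable domains?

**Open Question 2.** Among classes with arbitrarily slow rates, which admit a learner whose error tends to zero? On countable domains all do, by memorization.

### 1.4 Further Related Works

**Learning from Positive Examples.** Intersecting the consistent concepts is the closure algorithm [Nat87, HSW90]. Ben-David, Mansouri, Mehrotra, and Zampetakis [BMMZ26] study *proper* learners, and separate uniform learnability, non-uniform learnability, and consistency for them; see also [BMM26]. We allow improper learners and classify their rates.

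**Universal Rates.** Ordinal ranks, infinite trees, and voting over batches come from [BHM+21]. Stars were introduced in [HY15], and related star trees govern universal active learning [HKMV24]. Labeled analogues of the elastic sequences of [Wri89, MSW91] appear in the study of ERM [HX24]. The agnostic theory is developed in [HM26]. In these statistical models, the learner can observe both labels.

**Language Learning.** Kalavasis, Mehrotra, and Velegkas [KMV25] obtain universal rates for identifying and generating languages from positive examples, building on [Ang88, KM24]; see [CPT25] for lists. There the class is countable, the distribution has full support on the target, and the loss is not the classification error. We use the non-triviality condition of [KMV25] and adapt their exponential lower bound.

Our category argument is a distributional form of the locking sequences of [BB75]. Our priority rule is in the spirit of finite-injury constructions [Soa87], and the leave-one-out argument is from [HLW94].

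## 2 Model and Preliminaries

**Domains and Classes.** The domain $\mathcal X$ is a Polish space, with a fixed Borel linear order for breaking ties. "Measurable" means universally measurable. A class $\mathcal H$ is a nonempty family of Borel subsets of $\mathcal X$.

Let $\mathrm{cl}(S)=\bigcap\{h\in\mathcal H:S\subseteq h\}$, which is $\mathcal X$ if no concept contains $S$. We assume that the relation $x\in\mathrm{cl}(\{x_1,\dots,x_n\})$ is measurable. This holds if $\mathcal X$ is countable or if $\mathcal H$ has a Borel parametrization. The class is *non-trivial* if two distinct concepts share a point.

**Realizability.** For a distribution $D$ on $\mathcal X\times\{0,1\}$, let $\mathrm{er}_D(h)$ be the probability that $h$ mislabels a draw. We call $D$ *realizable* if $D(y=1)>0$ and $\inf_{h\in\mathcal H}\mathrm{er}_D(h)=0$. We write $P$ and $Q$ for the laws of positive and negative points. If there are no negative points, terms involving $Q$ are omitted.

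A pair $(A,N)$ of countable sets is *realizable* if, for all finite $A'\subseteq A$ and $N'\subseteq N$, some concept contains $A'$ and avoids $N'$.

**Lemma 2.1.**

1. *If $D$ is realizable, then independent infinite i.i.d. samples from $P$ and $Q$ almost surely form a realizable pair.*
2. *If $(A,N)$ is realizable, then so is every $D$ supported on $(A\times\{1\})\cup(N\times\{0\})$ with $D(y=1)>0$.*

*Proof.* For the first part, choose $h_k$ with $\mathrm{er}_D(h_k)\le2^{-k}$. By Borel–Cantelli, almost surely each sample point is labeled correctly by all but finitely many $h_k$. For the second, separate finite subsets that carry almost all the mass. ∎

**Learners.** A learner maps $S\in\mathcal X^n$, possibly at random, to a set $\hat h_n(S)$, with $\Pr[x\in\hat h_n(S)]$ measurable in $(S,x)$. Define
$$\varphi_n(P,x)=\Pr_{S\sim P^n}[x\in\hat h_n(S)],\qquad \mathrm{miss}_n(P)=\int(1-\varphi_n(P,x))\,dP(x).$$
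Its expected error is
$$\mathbb E[\mathrm{er}_D(\hat h_n)]=D(y=1)\,\mathrm{miss}_n(P)+D(y=0)\int\varphi_n(P,x)\,dQ(x).$$

We use two estimates. Coupling the samples gives
$$|\varphi_n(P,x)-\varphi_n(P',x)|\le n\,d_{\rm TV}(P,P').\tag{1}$$
If $n\ge2$ and $P=(1-\frac1n)P'+\frac1n\delta_x$, then all draws come from $P'$ with probability at least $1/4$. Hence
$$1-\varphi_n(P,x)\ge\tfrac14\,(1-\varphi_n(P',x)).\tag{2}$$

**Definition 1** (Rates [BHM+21]). A *rate* is a function $R:(0,\infty)\to(0,\infty)$ that tends to zero at infinity.

- $\mathcal H$ is *learnable at rate $R$* if, for some learner and every realizable $D$, there are $C,c>0$ with $\mathbb E[\mathrm{er}_D(\hat h_n)]\le CR(cn)$ for all $n$.
- $\mathcal H$ is *not learnable faster than $R$* if, for every learner, there are a realizable $D$ and $C,c>0$ with $\mathbb E[\mathrm{er}_D(\hat h_n)]\ge CR(cn)$ infinitely often.
- $R$ is *optimal* if both statements hold. The class *requires arbitrarily slow rates* if it is not learnable at any rate.

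## 3 Overview of Results

### 3.1 Results for General Domains

**Definition 2** (Elastic Sequence [Wri89, MSW91]). A sequence $x_1,x_2,\dots$ is *elastic* if $x_{k+1}\notin\mathrm{cl}(\{x_1,\dots,x_k\})$ for every $k\ge1$.

**Definition 3** (Selector). A *selector of order $w\ge1$* assigns to every set $Z$ of $w+1$ points a point $\pi(Z)\in Z$. It is *safe* for a realizable pair $(A,N)$ if $\pi(U\cup\{x\})\ne x$ whenever $U\subseteq A$, $|U|=w$, and $x\in N$.

An *enumeration* of $A$ is a sequence $a_1,a_2,\dots$ whose set of values is $A$. We write $t_m=(a_1,\dots,a_m)$.

**Definition 4** (Selection in the Limit). A *selection algorithm* assigns to each nonempty finite sequence $t$ a selector $\pi_t$ of order $w_t$, with $w_t$ and $\pi_t(Z)$ measurable.

- The class *admits selection in the limit* if, for some such algorithm, every realizable $(A,N)$, and every enumeration of $A$, the selector $\pi_{t_m}$ is safe for $(A,N)$ for all large $m$.
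- It admits *bounded* selection in the limit if, in addition, $\sup_m w_{t_m}<\infty$ for each such enumeration.

**Theorem 3.1** (Four Rates). *Every non-trivial class $\mathcal H$ falls into exactly one of the following cases.*

1. *It has no infinite elastic sequence. Then $e^{-n}$ is optimal.*
2. *It has an infinite elastic sequence and admits bounded selection in the limit. Then $1/n$ is optimal.*
3. *It admits selection in the limit, but not bounded selection. Then it is learnable at every rate $R$ with $nR(n)\to\infty$, but not at rate $1/n$.*
4. *It does not admit selection in the limit. Then it requires arbitrarily slow rates.*

### 3.2 Results for Countable Domains

Each definition below specifies *positions*, built from finite subsets of $\mathcal X$, and the *children* produced by a *move*. An *infinite tree* starts at any position and chooses a move at every node, so that all positions reached are *legal*.

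**Definition 5** (Star Tree). A position is $(T,N,k)$ with $k\ge2$. It is legal if $(T,N)$ is realizable. A move is a set $Z$ of $k$ points, and its children are
$$\big(T\cup(Z\setminus\{z\}),\ N\cup\{z\},\ k+1\big),\qquad z\in Z.$$

The second tree keeps several hypotheses about the negative points. They share the positive points but need not be compatible with each other.

**Definition 6** (Priority Tree). A position of *width* $k\ge1$ is $(T;N_1,\dots,N_k)$. It is legal if each $(T,N_i)$ is realizable. A move is a tuple $(x_1,\dots,x_k)$ of distinct points, and it has $k+1$ children.

- For $1\le i\le k$, child $i$ has width $k$ and equals
$$\big(T\cup\{x_j:j\ne i\};\ N_1,\dots,N_{i-1},\ N_i\cup\{x_i\},\ \emptyset,\dots,\emptyset\big).$$
- Child $0$ has width $k+1$ and equals $(T\cup\{x_1,\dots,x_k\};\emptyset,\dots,\emptyset)$.

**Theorem 3.2.** *Let $\mathcal X$ be countable.*

1. *$\mathcal H$ admits selection in the limit if and only if it has no infinite star tree.*
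2. *$\mathcal H$ admits bounded selection in the limit if and only if it has no infinite priority tree.*

*The "only if" directions hold on every domain.*

Call a class *PAC learnable from positive examples* if some learner's expected error tends to zero uniformly over realizable distributions.

**Corollary 3.3.** *On a countable domain, $\mathcal H$ is learnable at some rate if and only if its closure $\overline{\mathcal H}$ in $\{0,1\}^{\mathcal X}$ is a countable union of classes that are PAC learnable from positive examples.*

### 3.3 Examples

The first four classes have VC dimension one.

**Example 1** (Exponential). Lines through the origin in $\mathbb Q^2$ have no infinite elastic sequence.

**Example 2** (Linear). For complements of singletons in $\mathbb N$, the sequence $1,2,\dots$ is elastic. Given two points, select one that has already been seen if possible, and otherwise the larger one. If $N=\{x\}$, this is safe once all points of $A$ below $x$ have appeared.

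**Example 3** (Nearly Linear). Let $\mathcal X=\mathbb N\times\mathbb Q$, viewed as infinitely many copies of $\mathbb Q$. The concepts are $\mathcal X\setminus(\{i\}\times(\theta,\infty))$, for $i\in\mathbb N$ and $\theta\in\mathbb R$.

There is no infinite star tree. After a negative point in copy $i$, every later move must lie in that copy. There, a point cannot be negative while a larger one is positive.

There is an infinite priority tree. Maintain that $N_i$ lies in copy $i$, above all points of $T$ in that copy, and choose $x_i$ strictly between the two sets. Every child has the same property and is legal.

**Example 4** (Arbitrarily Slow). Let $\mathcal X$ be the tree of finite sequences of natural numbers, and let the concepts be the complements of its infinite branches. Choosing $k$ immediate successors of the latest negative point gives an infinite star tree.

**Example 5** (Halfplanes). Suppose that a rational line $v=\alpha u+\beta$ has $T$ strictly below it and $N$ strictly above it. For a small rational $\varepsilon>0$, take the points $z_j=(j,\alpha j+\beta-\varepsilon j^2)$, $1\le j\le k$. The height of $z_i$ above the line
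$$v=\alpha u+\beta-\varepsilon(2ju-j^2)-\varepsilon/2$$
is $\varepsilon/2-\varepsilon(i-j)^2$. This line therefore cuts off only $z_j$, and it still strictly separates $T$ from $N$. Iterating gives an infinite star tree, so halfplanes require arbitrarily slow rates, even in $\mathbb Q^2$.

**Remark 3.4** (Countability Is Needed). Complements of singletons in $[0,1]$ have neither tree, because a tree uses countably many points and Example 2 applies. Yet no learner has vanishing error. For uniform $P$, each single point could be negative, so $\varphi_n(P,x)$ would tend to zero for every $x$. Then $\mathrm{miss}_n(P)\to1$.

## 4 Organization of the Rest of the Paper

- Section 5 proves Theorem 3.1. Section 5.1 treats elastic sequences, and Sections 5.2–5.4 prove the equivalences between rates and selection.
- Section 6 proves Theorem 3.2 and Corollary 3.3.

## 5 Proofs from Section 3.1 (General Domains)

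### 5.1 Exponential Rates and the Gap to Linear Rates

**Lemma 5.1.** *No non-trivial class is learnable faster than $e^{-n}$.*

*Proof.* There are concepts $h,h'$ and points $x\in h\cap h'$ and $z\in h\setminus h'$. Let $q_n$ be the probability that the learner includes $z$ after seeing $n$ copies of $x$. The uniform distribution on $\{(x,1),(z,1)\}$ gives error at least $2^{-n-1}(1-q_n)$. The uniform distribution on $\{(x,1),(z,0)\}$ gives error at least $q_n/2$. One of these is at least $2^{-n-2}$ infinitely often. ∎

**Lemma 5.2.** *If there is no infinite elastic sequence, then $\hat h_n(S)=\mathrm{cl}(S)$ has rate $e^{-n}$.*

*Proof.* By Lemma 2.1, $Q(\mathrm{cl}(S))=0$ almost surely.

Every infinite sequence lies in the closure of one of its prefixes. Otherwise, repeatedly choosing a term outside the closure of the prefix ending at the previous choice would give an elastic subsequence.

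If a prefix of an i.i.d. sequence has a closure of $P$-mass below one, then almost surely a later term falls outside it. So for some $m$, the closure of $m$ draws has $P$-mass one with probability at least $1/2$. Closures are monotone, so splitting the sample into batches of size $m$ bounds the expected error by $2^{-\lfloor n/m\rfloor}$. ∎

**Lemma 5.3.** *A class with an infinite elastic sequence is not learnable faster than $1/n$.*

*Proof.* Let $x_1,x_2,\dots$ be elastic. We may assume that the learner's expected error tends to zero for every realizable distribution.

Start with $P_1=\delta_{x_1}$. Suppose that $P_k$ is supported on $\{x_1,\dots,x_k\}$. The point $x_{k+1}$ can be negative together with these positives, so $\varphi_n(P_k,x_{k+1})\to0$. With $n_0=1$, choose $n_k\ge100n_{k-1}$ such that $\varphi_{n_k}(P_k,x_{k+1})\le1/2$, and set
$$P_{k+1}=(1-1/n_k)P_k+\delta_{x_{k+1}}/n_k.$$

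These distributions converge to some $P$, with $d_{\rm TV}(P,P_{k+1})\le1/(99n_k)$. By (1) and (2),
$$\mathrm{miss}_{n_k}(P)\ \ge\ \frac{98}{99n_k}\Big(\frac18-\frac1{99}\Big)\ \ge\ \frac1{10n_k}.$$
Finally, $P$ with all labels positive is realizable by Lemma 2.1. ∎

### 5.2 From Selection to Rates

For a selector $\pi$ of order $w$ and a finite set $S$, define
$$G_\pi(S)=S\cup\{x\notin S:\ \pi(U\cup\{x\})=x\text{ for some }U\subseteq S,\ |U|=w\}.$$

**Lemma 5.4** (Leave One Out). *For every $P$, we have $\mathbb E_{S\sim P^n}[P(\mathcal X\setminus G_\pi(S))]\le w/(n+1)$.*

*Proof.* Among $n+1$ draws, call a draw *missed* if it is not in $G_\pi$ of the others. Missed draws are distinct points. If there were $w+1$ of them, $\pi$ would select one from this set, and that draw would not be missed. So at most $w$ are missed, and exchangeability gives the bound. ∎

**Lemma 5.5.** *Selection in the limit implies learnability at every rate $R$ with $nR(n)\to\infty$. Bounded selection implies learnability at rate $1/n$.*

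*Proof.* Fix a realizable $D$. Call $t$ *good* if the following event has probability zero: $w_t$ fresh draws from $P$ and one from $Q$ are distinct, and $\pi_t$ selects the draw from $Q$. If $t$ is good and $S$ is a fresh sample, then $Q(G_{\pi_t}(S))=0$ almost surely. Here we also use $Q(S)=0$, which follows from Lemma 2.1.

Draw infinite samples from $P$ and $Q$, with sets of values $A$ and $N$, and let $t_m$ be the prefixes of the first. For each $m$, if $t_m$ is not good, then independent trials among the remaining draws almost surely show that $\pi_{t_m}$ is unsafe for $(A,N)$. This pair is almost surely realizable. Hence
$$\text{almost surely, }t_m\text{ is good for all large }m.\tag{3}$$

**The Vote.** Form $\lfloor\sqrt n/2\rfloor$ batches of $\lfloor\sqrt n\rfloor$ examples. Let $S$ consist of the remaining examples, of which there are at least $n/2$. Using only the batches, we will choose a cap $W$ and declare some batches *active*. Each active batch supplies a sequence $t$ with $w_t\le W$ and votes for the points of $G_{\pi_t}(S)$. Inactive batches vote for every point. The learner outputs the points that receive more than half of the votes.

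A missed point is rejected by at least half of the batches. By Lemma 5.4 and Markov's inequality, the expected missed mass given the batches is at most $4W/n$. If at least half of the batches are active and supply good sequences, then the false-positive mass is almost surely zero.

**Case A (rate $R$).** Let $W=nR(n)$. Each batch supplies its longest prefix $t$ with $w_t\le W$, and is inactive if there is none. View a batch as the start of an infinite sample. Since $W\to\infty$, the length of the chosen prefix tends to infinity. By (3), the batch is active and good with probability tending to one. Hoeffding's inequality bounds the expected error by $4R(n)+e^{-\Omega(\sqrt n)}=O(R(n))$.

**Case B (rate $1/n$).** Use the entire batches. Let $W$ be the least integer such that at least $3/4$ of them have order at most $W$, and make those batches active.

Since $\sup_mw_{t_m}$ is almost surely finite, some $W^*$ satisfies $\Pr[w_{t_m}\le W^*]\ge7/8$ for all $m$. By (3) and Hoeffding's inequality, with probability $1-e^{-\Omega(\sqrt n)}$ we have $W\le W^*$ and at least $3/4$ of the batches are good. In that event, at least half are both active and good. The expected error is at most $4W^*/n+e^{-\Omega(\sqrt n)}$. ∎

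### 5.3 Two Ways To Build Selectors

**Lemma 5.6** (Merging). *Given selectors $\pi_1,\dots,\pi_r$ of orders $w_1,\dots,w_r$, there is a selector of order $\sum_jw_j$ that is safe for a pair whenever some $\pi_j$ is.*

*Proof.* Given $Z$, say that $\pi_j$ *doubts* $z\in Z$ if it selects $z$ from no subset of $Z$. It doubts at most $w_j$ points, since it selects one point out of any $w_j+1$. Select the least point that nobody doubts. If $\pi_j$ is safe for $(A,N)$ and $Z=U\cup\{x\}$ with $U\subseteq A$ and $x\in N$, then $\pi_j$ doubts $x$. ∎

The second construction does not add up the orders. Let $J$ be a countable set with a fixed enumeration, and call a finite sequence over $J$ a *ticket*. Suppose that each input $t$ determines an order $w_t$ and a relation "$s$ *claims* $z$ in $Z$." Here $s$ is a nonempty ticket of length at most $w_t$, $|Z|=w_t+1$, and $z\in Z$.

> **Priority Selector $\pi_t$**
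>
> **Input:** A set $Z$ of $w_t+1$ points.
>
> 1. Let $s$ be the empty ticket, with all points unmarked.
> 2. Repeat at most $w_t$ times: find the first $j\in J$ such that $(s,j)$ claims an unmarked point. If there is none, go to step 3. Otherwise, mark the least such point and replace $s$ by $(s,j)$.
> 3. **Output** the least unmarked point.

**Lemma 5.7** (Priority). *Fix a realizable $(A,N)$ and an enumeration of $A$, with $w_{t_m}=w$ for all large $m$. Suppose that the following hold, where "large" may depend on $s$.*

- **(C1)** *Each ticket $s$ of length below $w$ has an element $j(s)\in J$ with this property for all large $m$: either $s$ is nonempty and claims nothing, or $(s,j(s))$ claims $x$ in $U\cup\{x\}$ for all $x\in N$ and all $w$-element sets $U\subseteq A$.*
- **(C2)** *For each ticket $s$ of length $w$ and all large $m$, there are no set $Z$ and distinct $x_1,\dots,x_w\in A$ such that, for every $i$, the length-$i$ prefix of $s$ claims $x_i$ in $Z$.*

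*Then $\pi_{t_m}$ is safe for $(A,N)$ for all large $m$.*

*Proof.* Starting from the empty ticket, extend each ticket $s$ by every $j$ that comes no later than $j(s)$, up to length $w$. This produces a finite set $\mathcal S$. Take $m$ large enough for every ticket in $\mathcal S$.

Let $Z=U\cup\{x\}$ with $U\subseteq A$ and $x\in N$, and suppose that $x$ is never marked. At the start of a round, the current ticket $s$ is empty or has just claimed a point. If $s\in\mathcal S$, then $(s,j(s))$ claims $x$ by (C1). The round therefore marks a point, and the new ticket lies in $\mathcal S$.

By induction, all $w$ rounds take place. They mark $w$ distinct points of $A$, contradicting (C2). So $x$ is marked and is not selected. ∎

### 5.4 From Rates to Selection

For a nonempty countable set $A$, let $\Delta(A)$ be the complete metric space of distributions on $A$ under total variation. A *seed* on $A$ is a finitely supported measure $\mu$ with rational weights and total mass $|\mu|<1$. Measures are compared pointwise. We call a distribution *simple* if it has finite support and rational weights. Simple distributions are dense in $\{P\in\Delta(A):P\ge\mu\}$.

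**Lemma 5.8** (Locking). *Let $r_n>0$, and suppose that a learner has expected error $O(r_n)$ for each realizable distribution. Let $(A,N)$ be realizable and let $\mu$ be a seed on $A$. Then there are a seed $\mu'\ge\mu$ and an integer $C\ge1$ such that*
$$\mathrm{miss}_n(P)\le Cr_n\qquad\text{and}\qquad\varphi_n(P,x)\le Cr_n$$
*for all $n$, all $x\in N$, and all $P\in\Delta(A)$ with $P\ge\mu'$.*

*Proof.* Define
$$u(P)=\sup_n\frac1{r_n}\max\Big\{\mathrm{miss}_n(P),\ \sup_{x\in N}\varphi_n(P,x)\Big\}.$$
This function is lower semicontinuous by (1).

It is also finite everywhere. Lemma 2.1 gives $\mathrm{miss}_n(P)=O(r_n)$. It also shows that the functionals $Q\mapsto\sum_xQ(x)\varphi_n(P,x)/r_n$ are bounded in $n$ at each distribution $Q$ on $N$, and hence at each element of $\ell_1(N)$. By the uniform boundedness principle, their norms $\sup_{x\in N}\varphi_n(P,x)/r_n$ are bounded.

Apply Baire's theorem to the closed set $K=\{P\in\Delta(A):P\ge\mu\}$. For some $C$, the set $\{u\le C\}$ contains a ball of $K$, whose center $P_0$ may be taken simple. Choose a rational $\eta\in(0,1)$ smaller than its radius, and put $\mu'=\mu+(1-\eta)(P_0-\mu)$. This is a seed, and $\mu\le\mu'\le P_0$. Every $P\ge\mu'$ satisfies $d_{\rm TV}(P,P_0)\le1-|\mu'|\le\eta$, so it lies in the ball. ∎

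To list seeds using only the input, define a *key* to be a pair $(\mu,k)$, where $\mu$ is a seed on the index set $\mathbb N$ and $k\ge1$ is an integer. Fix an enumeration of the keys. A key is *available* for $t=(a_1,\dots,a_m)$ if $\mu$ is supported on $\{1,\dots,m\}$. We then identify $\mu$ with its image under $i\mapsto a_i$.

Along an enumeration of $A$, every key becomes available, and every seed on $A$ is represented. The constructions below quantify only over countably many measurable conditions, so they are measurable.

**Lemma 5.9.** *Learnability at some rate implies selection in the limit.*

*Proof.* Suppose that a learner has rate $R$. Its expected error is $O(r_n)$ for each realizable distribution, where
$$r_n=\sum_{k\ge1}2^{-k}\min\Big\{1,\ \sup_{v\ge n/k}R(v)\Big\}\longrightarrow0.$$

Each available key $(\mu,n)$ defines a selector of order $4n$, as follows. For a nonempty finite set $U$, let $P_U=\mu+(1-|\mu|)\,\mathrm{Unif}(U)$. Call $z\in Z$ *certified* if $\varphi_n(P_U,z)>1/4$ for some nonempty $U\subseteq Z\setminus\{z\}$. Select the least certified point, or the least point if none is certified.

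On input $t_m$, use Lemma 5.6 to merge the selectors of the available keys among the first $m$ keys. If there are none, use the order-one selector that picks the least point. It remains to find one safe key for each realizable $(A,N)$ and enumeration of $A$.

By Lemma 5.8 and $r_n\to0$, there is a key $(\mu,n)$ such that
$$\mathrm{miss}_n(P)\le\frac{1-|\mu|}4\qquad\text{and}\qquad\varphi_n(P,x)\le\frac14\tag{4}$$
for all $x\in N$ and all $P\in\Delta(A)$ with $P\ge\mu$.

Let $Z=V\cup\{x\}$, with $V\subseteq A$, $|V|=4n$, and $x\in N$. The second inequality shows that $x$ is not certified. The first, applied to $P_V$, gives $z\in V$ with $\varphi_n(P_V,z)\ge3/4$. Since $d_{\rm TV}(P_V,P_{V\setminus\{z\}})\le1/(4n)$, estimate (1) gives $\varphi_n(P_{V\setminus\{z\}},z)\ge1/2$. Thus $z$ is certified, and $x$ is not selected. ∎

**Lemma 5.10.** *Learnability at rate $1/n$ implies bounded selection in the limit.*

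*Proof.* Fix a learner with this rate. Let $T$ be the set of points in the input $t$.

**The Order.** Find the first available key $(\mu_0,C)$ such that $\mathrm{miss}_n(P)\le C/n$ for all $n$ and all simple $P\ge\mu_0$ supported on $T$. Set $w_t=6C$. If there is no such key, use the order-one selector that picks the least point.

Fix a realizable $(A,N)$ and an enumeration of $A$. By Lemma 5.8, there is a first key satisfying
$$\mathrm{miss}_n(P)\le C/n\qquad\text{for all }n\text{ and all }P\in\Delta(A)\text{ with }P\ge\mu_0.\tag{5}$$
By lower semicontinuity, each earlier key fails (5) at a simple distribution, so it is eventually rejected. The chosen key therefore stabilizes to one satisfying (5), and the order stabilizes to $w=6C$.

**The Claims.** Use the priority selector, with $J$ the set of keys. A ticket $((\mu_1,k_1),\dots,(\mu_i,k_i))$ claims $z$ in $Z$ if:

- its keys are available, and $\mu_0\le\mu_1\le\dots\le\mu_i$; and
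- $\varphi_n(P,z)\le1/4$ for all $n\ge k_i$ and all simple $P\ge\mu_i$ supported on $T\cup(Z\setminus\{z\})$.

**Condition (C1).** A nonempty ticket whose seeds do not form an increasing chain above the final $\mu_0$ eventually claims nothing. For any other ticket $s$, apply Lemma 5.8 with $r_n=1/n$ to its last seed, or to $\mu_0$ if $s$ is empty. If the lemma returns $\mu'$ and $C'$, then $j(s)=(\mu',4C')$ has the required property.

**Condition (C2).** Suppose that the key has stabilized and that the prefixes of a ticket claim distinct $x_1,\dots,x_w\in A$ in $Z$. Choose $n\ge\max\{2,k_1,\dots,k_w\}$ with $w/n\le1-|\mu_w|$. Define
$$P=\mu_w+\frac1n\sum_{i=1}^w\delta_{x_i}+\Big(1-|\mu_w|-\frac wn\Big)\delta_{a_1}.$$
Then $P\in\Delta(A)$ and $P\ge\mu_0$.

For each $i$, write $P=(1-\frac1n)P_i+\frac1n\delta_{x_i}$. The distribution $P_i$ is simple, dominates $\mu_i$, and is supported on $T\cup(Z\setminus\{x_i\})$. The claim on $x_i$ gives $\varphi_n(P_i,x_i)\le1/4$, so $1-\varphi_n(P,x_i)\ge3/16$ by (2). Therefore
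$$\mathrm{miss}_n(P)\ge\frac{3w}{16n}>\frac Cn,$$
contradicting (5). Lemma 5.7 now applies. ∎

*Proof of Theorem 3.1.* By Lemmas 5.5 and 5.9, selection in the limit is equivalent to learnability at some rate, and it gives every rate with $nR(n)\to\infty$. By Lemmas 5.5 and 5.10, bounded selection is equivalent to learnability at rate $1/n$. Lemmas 5.1–5.3 give the remaining bounds. A class without an infinite elastic sequence is learnable at rate $1/n$ by Lemma 5.2, so it admits bounded selection. The four cases are therefore exclusive and exhaustive. ∎

## 6 Proofs from Section 3.2 (Countable Domains)

### 6.1 Proof of Theorem 3.2 (Trees Prevent Selection)

Fix a selection algorithm and an infinite tree. Descend to a node with $T\ne\emptyset$, and let the input $t$ list $T$. After each step below, append the entire current set $T$ to $t$. In the limit, this enumerates the union $A$ of the sets $T$ along the path.

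**Star Trees.** Given $t$, descend until the move has at least $w_t+1$ points. Apply $\pi_t$ to any $w_t+1$ of them, and follow the child of the selected point. Let $N$ be the union of the negative sets along the path. The pair $(A,N)$ is realizable, and the selector used at every step is unsafe for it. So the algorithm does not select in the limit.

**Priority Trees.** Let the current move be $(x_1,\dots,x_k)$. If $w_t\ge k$, follow child $0$. Otherwise, follow child $i$, where $x_i=\pi_t(\{x_1,\dots,x_{w_t+1}\})$.

If child $0$ is followed infinitely often, then the widths tend to infinity. The orders are then unbounded, although $(A,\emptyset)$ is realizable.

Otherwise, let $i\ge1$ be the least index followed infinitely often. From some step onward, the set $N_i$ only grows. Let $N$ be its union from that step on. The pair $(A,N)$ is realizable, and the selector is unsafe for it at every later step that follows child $i$. In both cases, the algorithm fails at bounded selection. ∎

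### 6.2 Proof of Theorem 3.2 (Selection in the Absence of Trees)

**Ranks.** For either kind of tree, let $\mathcal F_0$ be the set of legal positions. Let $\mathcal F_{\alpha+1}$ consist of the positions in $\mathcal F_\alpha$ that have a move with all children in $\mathcal F_\alpha$, and take intersections at limit ordinals. A nonempty fixed point would give an infinite tree. So if there is no such tree, every position $p$ has an ordinal rank $\rho(p)=\min\{\alpha:p\notin\mathcal F_\alpha\}$. It has three properties.

- **(R1)** A position is legal if and only if its rank is positive.
- **(R2)** Every move at a legal position has a child of smaller rank.
- **(R3)** Enlarging the sets in a position does not increase its rank.

The first two follow from the definition. The third holds because, by induction, each $\mathcal F_\alpha$ is closed under shrinking the sets.

**No Infinite Star Tree.** Each legal position $p=(T,N',k)$ gives a selector $\pi_p$ of order $k-1$: select the least point whose child has smaller rank.

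For a realizable $(A,N)$, choose $p$ of least rank among the positions with $T\subseteq A$ and $N'\subseteq N$. If $\pi_p(U\cup\{x\})=x$ for some $U\subseteq A$ and $x\in N$, then the child of $x$ would be another such position, of smaller rank. So $\pi_p$ is safe for $(A,N)$.

There are countably many positions. On input $t_m$, merge the first $m$ selectors $\pi_p$ using Lemma 5.6. This algorithm selects in the limit.

**No Infinite Priority Tree.** Let $T$ be the set of points in the input $t$, and let $\rho_k(T)$ be the rank of $(T;\emptyset,\dots,\emptyset)$ at width $k$. Define $w_t$ as the least $k$ with $\rho_{k+1}(T)\ge\rho_k(T)$. It exists because ordinals have no infinite descending sequence.

Fix a realizable $(A,N)$ and an enumeration of $A$. Define a rank with first argument $A$ as the minimum over finite $T\subseteq A$. By (R3), each fixed rank attains this minimum after finitely many examples. Hence $w_{t_m}$ stabilizes to the least $w$ satisfying
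$$\rho_{w+1}(A)\ge\rho_w(A).\tag{6}$$

Write $\rho(T;N_1,\dots,N_i)$ for the rank of the position padded with empty sets to width $w_t$. Use the priority selector, with $J$ the family of finite subsets of $\mathcal X$. A ticket $(N_1,\dots,N_i)$ claims $z$ in $Z$ if
$$\rho\big(T\cup(Z\setminus\{z\});\,N_1,\dots,N_{i-1},N_i\cup\{z\}\big)=\rho(T;N_1,\dots,N_i)>0.$$

**Condition (C1).** Let $s$ be a ticket of length below $w$. If $\rho(A;s)=0$, then $s$ is nonempty and eventually claims nothing.

Otherwise, each set in $s$ forms a realizable pair with $A$. By (R1), $\rho(A;s,M)>0$ for every finite $M\subseteq N$. Choose $j(s)=M$ to minimize this rank. For all large $m$, all finite $U\subseteq A$, and all $x\in N$,
$$\rho(A;s,M)\le\rho(A;s,M\cup\{x\})\le\rho(T\cup U;s,M\cup\{x\})\le\rho(T;s,M)=\rho(A;s,M).$$
Equality holds throughout, so $(s,M)$ claims $x$ in $U\cup\{x\}$ whenever $|U|=w$.

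**Condition (C2).** Take $m$ large enough that $w_t=w$ and $\rho_w(T)=\rho_w(A)$. Suppose that the prefixes of $(N_1,\dots,N_w)$ claim distinct $x_1,\dots,x_w\in A$ in $Z$. The last claim shows that $p=(T;N_1,\dots,N_w)$ is legal.

Consider the move $(x_1,\dots,x_w)$ at $p$. For $i\ge1$, the claim on $x_i$ and (R3) show that child $i$ has rank at least $\rho(T;N_1,\dots,N_i)\ge\rho(p)$. By (6), child $0$ has rank at least
$$\rho_{w+1}(A)\ge\rho_w(A)=\rho_w(T)\ge\rho(p).$$
This contradicts (R2). By Lemma 5.7, the class admits bounded selection in the limit. ∎

### 6.3 Proof of Corollary 3.3 (Countable Unions)

Suppose that $\mathcal H$ is learnable at some rate. By Lemma 5.9 and Theorem 3.2, it has no infinite star tree, so Section 6.2 provides countably many selectors $\pi_p$. Let $\mathcal H_p$ consist of those $h\in\overline{\mathcal H}$ for which $\pi_p$ is safe for $(h,\mathcal X\setminus h)$. These classes cover $\overline{\mathcal H}$. On $\mathcal H_p$, the learner $G_{\pi_p}$ has no false positives, and Lemma 5.4 bounds its error uniformly.

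Conversely, suppose that $\overline{\mathcal H}$ is a countable union of PAC learnable classes. For each of them, choose a learner and a sample size $n$ with expected error at most $1/8$. Giving each label probability $1/2$ shows that (4) holds with $\mu=0$ for every pair separated by a concept of that class. The construction in Lemma 5.9 then gives one selector that is safe for all these pairs.

By compactness, every realizable pair is separated by a member of $\overline{\mathcal H}$. Merging the first $m$ selectors at time $m$ therefore selects in the limit, and Lemma 5.5 gives a rate. ∎

## References

- [Ang88] D. Angluin. Identifying languages from stochastic examples. Technical report, Yale University, 1988.
- [BB75] L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 1975.
- [BHM+21] O. Bousquet, S. Hanneke, S. Moran, R. van Handel, and A. Yehudayoff. A theory of universal learning. *STOC*, 2021.
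- [BMM26] S. Ben-David, F. Mansouri, and A. Mehrotra. Deterministic proper positive-only learning is independent of ZFC. arXiv:2611.29737, 2026.
- [BMMZ26] S. Ben-David, F. Mansouri, A. Mehrotra, and M. Zampetakis. Surprises in proper positive-only learning. arXiv:2606.28309, 2026.
- [CPT25] M. Charikar, C. Pabbaraju, and A. Tewari. A characterization of list language identification in the limit. arXiv:2511.04103, 2025.
- [Gol67] E. M. Gold. Language identification in the limit. *Information and Control*, 1967.
- [HKMV24] S. Hanneke, A. Karbasi, S. Moran, and G. Velegkas. Universal rates for active learning. *NeurIPS*, 2024.
- [HLW94] D. Haussler, N. Littlestone, and M. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 1994.
- [HM26] S. Hanneke and S. Moran. A theory of universal agnostic learning. arXiv:2601.20961, 2026.
- [HSW90] D. Helmbold, R. Sloan, and M. Warmuth. Learning nested differences of intersection-closed concept classes. *Machine Learning*, 1990.
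- [HX24] S. Hanneke and M. Xu. Universal rates of empirical risk minimization. *NeurIPS*, 2024.
- [HY15] S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 2015.
- [Kiv95] J. Kivinen. Learning reliably and with one-sided error. *Mathematical Systems Theory*, 1995.
- [KM24] J. Kleinberg and S. Mullainathan. Language generation in the limit. *NeurIPS*, 2024.
- [KMV25] A. Kalavasis, A. Mehrotra, and G. Velegkas. On the limits of language generation: Trade-offs between hallucination and mode collapse. *STOC*, 2025.
- [MSW91] T. Motoki, T. Shinohara, and K. Wright. The correct definition of finite elasticity: Corrigendum to identification of unions. *COLT*, 1991.
- [Nat87] B. K. Natarajan. On learning Boolean functions. *STOC*, 1987.
- [Shv90] H. Shvaytser. A necessary condition for learning from positive examples. *Machine Learning*, 1990.
- [Soa87] R. I. Soare. *Recursively Enumerable Sets and Degrees*. Springer, 1987.
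- [Val84] L. G. Valiant. A theory of the learnable. *Communications of the ACM*, 1984.
- [Wri89] K. Wright. Identification of unions of languages drawn from an identifiable class. *COLT*, 1989.
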